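# Convex Feasibility with Countably Many Sets: Helly-Type Conditions on the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for countably many closed convex sets can diverge, even in the plane, if each set is only required to be selected infinitely often. We ask how many sets at a time must be coordinated to prevent this. A control has *order* $h$ if every subfamily of at most $h$ sets is selected quasi-cyclically. For consistent problems, the extrapolated method of parallel projections converges strongly under order $2k+1$ when one set has finite dimension $k\ge1$. This number is optimal in every Hilbert space of dimension at least $k+2$. In $\mathbb R^N$, $N\ge2$, order $2N-1$ is always sufficient and order $2N-3$ is not; for cones and $N\ge3$, the exact threshold is $2N-2$. Consequently, for each $N$, some fixed control solves every consistent problem in $\mathbb R^N$ but fails on one in $\mathbb R^{N+1}$.

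**Key Words.** Chaotic control, Convex feasibility problem, Fejér-monotone sequences, Helly's theorem, Projection methods, Quasi-cyclic control, Steinitz's theorem.

**AMS Classification.** 90C25, 52A35, 65J05.

## 1. Introduction

A projection method for finitely many intersecting closed convex sets in a euclidean space converges as soon as every set is selected infinitely often [1], [9], [7, Theorem 5.3(v)]. This *chaotic* control is inadequate for countable families. Using a construction of Bruck [6], Combettes [7, Example 4.1] exhibited a chaotic orbit that circles forever around the common point of countably many rays in the plane.

There are three standard remedies. One can bound the waiting time of each set, as in admissible control [5]. One can let the distances to the sets guide the selection, as in coercive control [7]. Or one can assume that the solution set has nonempty interior [7], [10] or codimension one [4].

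We ask whether the divergence survives when every *pair* of sets is selected together infinitely often, or every *triple*, and so on, with no bound on the waiting times. In the plane it survives pairs but not triples. In general the answer depends on the dimension. The setting is that of [7].

**Definition 1.1.** Let $(S_i)_{i\in I}$ be a countable family of closed convex subsets of a real Hilbert space $\Xi$, with intersection $S\neq\emptyset$. Fix $C\in\mathbb N^*$, $\delta\in\,]0,1/C[$, and $\varepsilon,\eta\in\,]0,1]$. An *orbit* of the extrapolated method of parallel projections (EMOPP) is a sequence such that
$$a_{n+1}=a_n+\lambda_n\Big(\sum_{i\in I_n}w_{i,n}P_{i,n}(a_n)-a_n\Big),\tag{1.1}$$
subject to the following rules.

- (a) $I_n\subset I$ has between $1$ and $C$ elements.
- (b) $P_{i,n}$ projects onto a closed convex set $S_{i,n}\supset S_i$ with $d(a_n,S_{i,n})\ge\eta\, d(a_n,S_i)$.
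- (c) The weights are nonnegative and sum to $1$, and $w_{i,n}\ge\delta$ if $a_n\notin S_i$.
- (d) $\varepsilon\le\lambda_n\le(2-\varepsilon)L_n$, where $L_n=1$ if $a_n\in\bigcap_{i\in I_n}S_i$, and otherwise
$$L_n=\frac{\sum_{i\in I_n}w_{i,n}\|P_{i,n}(a_n)-a_n\|^2}{\|\sum_{i\in I_n}w_{i,n}P_{i,n}(a_n)-a_n\|^2}.$$

The sequence $(I_n)_{n\ge0}$ is the *control*. A special case is the method of successive exact projections
$$a_{n+1}=P_{i(n)}(a_n).\tag{1.2}$$

**Definition 1.2.** The control is *quasi-cyclic on* a finite set $J\subset I$ if there are pairwise disjoint nonempty finite intervals of integers $(\Lambda_l)_{l\ge0}$ such that
$$(\forall l\in\mathbb N)\quad J\subset\bigcup_{n\in\Lambda_l}I_n,\qquad\text{and}\qquad\sum_{l\ge0}\frac1{\operatorname{card}\Lambda_l}=+\infty.\tag{1.3}$$
It has *order* $h$ if it is quasi-cyclic on every $J\subset I$ with $\operatorname{card}J\le h$.

**Remark 1.1.** The series in (1.3) comes from Tseng and Bertsekas [14]. In [7], [13], and [14] it is imposed on the whole family, which must then be finite. Order $1$ is chaotic control, while the quasi-cyclic and admissible controls of [7] have every order. A control has order $h$ if any $h$ sets are selected infinitely often in a single iteration, or in $h$ consecutive iterations. These occasions may be arbitrarily rare.

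Our results are as follows.

- (a) If one set has dimension $k\in\mathbb N^*$, order $2k+1$ guarantees strong convergence. Order $2k$ does not if $\dim\Xi\ge k+2$.
- (b) If $S$ lies in a closed affine subspace of finite codimension $m\ge1$ and has nonempty interior in it, order $2m-1$ guarantees strong convergence. In particular, order $2N-1$ suffices in $\mathbb R^N$.
- (c) For cones in $\mathbb R^N$, $N\ge2$, the least sufficient order is $\max\{3,2N-2\}$.
- (d) The class of controls on $I=\mathbb N$ that solve all problems in $\mathbb R^N$ shrinks strictly each time $N$ increases by one.

For arbitrary convex sets in $\mathbb R^N$, $N\ge3$, the least sufficient order is therefore $2N-2$ or $2N-1$. We do not determine which.

Section 2 collects properties of the orbits and Section 3 contains the geometric tools. Convergence is proved in Section 4. Counterexamples are constructed in Section 5.

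## 2. Preliminary Propositions

**Notations.** $B(a,\gamma)$ is a closed ball, $\operatorname{aff}$ and $\operatorname{conv}$ denote affine and convex hulls, and $P_U$ is the orthogonal projector onto a subspace $U$. The dimension of a set is that of its affine hull. Cones have their vertex at $0$. The set of strong cluster points of an orbit $(a_n)_{n\ge0}$ is denoted by $\mathfrak S$.

**Proposition 2.1** [7, Propositions 2.2–2.4 and 5.1(i), and (5.1)]. *Fix $c\in S$ and put $\beta_n=\|a_n-c\|^2-\|a_{n+1}-c\|^2$. Then:*

- (i) *$(\beta_n)_{n\ge0}$ is nonnegative and summable;*
- (ii) *for some constant $\zeta$, both $\|a_{n+1}-a_n\|$ and $\max_{i\in I_n}d(a_n,S_i)$ are at most $\zeta\sqrt{\beta_n}$;*
- (iii) *$\langle a_n-c\mid a_n-a_{n+1}\rangle\le\beta_n/\varepsilon$;*
- (iv) *$\|a_{n+1}-x\|\le\|a_n-x\|$ for every $x\in\bigcap_{i\in I_n}S_i$;*
- (v) *under chaotic control, if the orbit converges strongly, its limit lies in $S$.*

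By (i), the orbit converges strongly to a point in $S$ as soon as $\mathfrak S\cap S\ne\emptyset$. Moreover, each $c\in S$ is at the same distance from all the points of $\mathfrak S$.

**Proposition 2.2.** *If the control is quasi-cyclic on $J$, then $\max_{i\in J}d(a_n,S_i)\to0$ along a subsequence.*

*Proof.* We localize the argument of [7, Proposition 3.1(i)]. Take $n\in\Lambda_l$ and $i\in J$, and choose $p\in\Lambda_l$ with $i\in I_p$. Then
$$d(a_n,S_i)\le d(a_p,S_i)+\|a_p-a_n\|\le2\zeta\sum_{q\in\Lambda_l}\sqrt{\beta_q}\le2\zeta\Big(\operatorname{card}\Lambda_l\sum_{q\in\Lambda_l}\beta_q\Big)^{1/2}.$$
If the last expression had a positive lower limit, the summability of $(\beta_q)$ would contradict (1.3). $\square$

## 3. Helly-Type Lemmas

**Lemma 3.1.** *Let $V$ be a euclidean space of dimension $m\ge1$. Let $(C_i)_{i\in I}$ be closed convex subsets of $V$ with intersection $\{0\}$, and let $K\subset V\setminus\{0\}$ be nonempty and compact.*

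- (i) *Some subfamily of at most $2m$ sets has no common point in $K$.*
- (ii) *If every subfamily of at most $2m-1$ sets has a common point in $K$, there exist $\kappa>0$ and a finite union $L$ of lines through $0$ such that*
$$(\forall i\in I)(\forall u\in V)\quad d(u,L)\le\kappa\sup_{y\in C_i}\langle u\mid y\rangle.\tag{3.1}$$

*Proof.* For $J\subset I$, write $K_J=K\cap\bigcap_{i\in J}C_i$. Say that a subspace $U$ has *cost at most $q$* if, for every $\gamma>0$, some $J$ with $\operatorname{card}J\le q$ satisfies $K_J\subset U+B(0,\gamma)$. Thus $V$ has cost $0$. Since $d(0,K)>0$, if $\{0\}$ has cost at most $q$, then $K_J=\emptyset$ for some $J$ with at most $q$ elements.

*Step 1: Costs add.* Suppose that $U$ has cost at most $q$. Let $U'$ be a subspace such that, for every $\gamma>0$, some $J'$ with at most $q'$ elements satisfies $K_{J'}\cap U\subset U'+B(0,\gamma/2)$. Then $U'$ has cost at most $q+q'$.

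Indeed, the compact set $\{y\in K_{J'}\mid d(y,U')\ge\gamma\}$ misses $U$. It therefore misses $K_J$ for some $J$ with at most $q$ elements, and $K_{J\cup J'}\subset U'+B(0,\gamma)$.

*Step 2: Lowering the dimension.* Put
$$X=\bigcup_{i\in I}\{u\in V\mid(\forall y\in C_i)\ \langle u\mid y\rangle\le1\}.$$
By the bipolar theorem, $\operatorname{conv}X$ is dense in $V$, hence equal to $V$. Let $U\ne\{0\}$ have cost at most $q$ and put $Y=P_U(X)$, so that $\operatorname{conv}Y=U$. Apply Carathéodory's theorem to the vertices of a large cross-polytope. This gives, for each $p\in\mathbb N^*$, a set $F_p\subset Y$ of at most $2m(m+1)$ points with $B(0,p)\cap U\subset\operatorname{conv}F_p$.

Take any $u_l\in Y$ with $\|u_l\|\to+\infty$ and any integers $p_l\ge\|u_l\|$. Let $r$ be the least integer for which one can arrange, along a subsequence, that
$$u_l+v_{l,1}+\dots+v_{l,r}\ \text{ is bounded},\qquad v_{l,j}=t_{l,j}f_{l,j},\tag{3.2}$$
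with $f_{l,j}\in F_{p_l}$ and bounded coefficients $t_{l,j}\ge0$. Such an integer exists because $-u_l\in\operatorname{conv}F_{p_l}$, and $r\ge1$. We claim that
$$\text{some subspace of dimension }\dim U-r\text{ has cost at most }q+r+1.\tag{3.3}$$

First, along the chosen subsequence,
$$\sigma_l=\min\Big\{\Big\|\sum_{j=1}^r\alpha_jv_{l,j}\Big\|\ \Big|\ \max_j|\alpha_j|=1\Big\}\to+\infty.$$
Otherwise, along a further subsequence, $\sum_j\alpha_{l,j}v_{l,j}$ would be bounded, with $|\alpha_{l,j}|\le1$ and $\alpha_{l,j_0}=1$ for a fixed $j_0$. Replacing $t_{l,j}$ by $(1-\alpha_{l,j})t_{l,j}$ would remove a term from (3.2), contrary to minimality. Hence $W_l=\operatorname{span}\{v_{l,1},\dots,v_{l,r}\}$ eventually has dimension $r$. We may assume that $P_{W_l}\to P_W$, where $W\subset U$ has dimension $r$.

The vectors $u_l,f_{l,1},\dots,f_{l,r}$ are projections of elements of $X$. Let $J_l$ consist of corresponding indices, at most $r+1$ in number. For $y\in K_{J_l}\cap U$, the numbers $\langle u_l\mid y\rangle$ and $\langle v_{l,j}\mid y\rangle$ are bounded above, and their sum is bounded by (3.2). They are therefore bounded in absolute value by a constant $\kappa_0$ independent of $l$ and $y$.

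A unit vector of $W_l$ has coefficients of modulus at most $1/\sigma_l$ in the basis $(v_{l,j})_j$. Thus $\|P_{W_l}y\|\le r\kappa_0/\sigma_l$. Consequently $d(y,U\cap W^\perp)=\|P_Wy\|\to0$ uniformly on $K_{J_l}\cap U$, and Step 1 yields (3.3).

*Step 3: Proof of* (i). Since $r+1\le2r$, iterating (3.3) shows that
$$U\text{ has cost at most }q\quad\Longrightarrow\quad\{0\}\text{ has cost at most }q+2\dim U.\tag{3.4}$$
Take $U=V$.

*Step 4: Proof of* (ii). Apply Step 2 with $U=V$ and $Y=X$. By (3.3) and (3.4), $\{0\}$ has cost at most $2m-r+1$. The hypothesis therefore forces $r=1$, whatever the sequences $(u_l)$ and $(p_l)$. It follows that
$$\kappa=1+\sup\{d(u,\mathbb RF_p)\mid p\in\mathbb N^*,\ u\in X,\ \|u\|\le p\}$$
is finite, since a sequence along which these distances tend to infinity would contradict (3.2) with $r=1$.

Each $\mathbb RF_p$ is a union of at most $2m(m+1)$ lines. Pass to a subsequence of $p$ along which these lines converge, and let $L$ be the union of their limits. Then $d(u,L)\le\kappa$ on $X$. Finally, if $b>\sup_{y\in C_i}\langle u\mid y\rangle$, then $b>0$ and $u/b\in X$, so $d(u,L)\le\kappa b$. $\square$

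**Remark 3.1.** Part (i) also follows from the quantitative Helly theorem of Bárány, Katchalski, and Pach [3]. Part (ii) is a counterpart, for inhomogeneous inequalities, of the classical description of the extremal case in Steinitz's theorem.

**Proposition 3.1.** *Let $K\subset\mathfrak S\setminus S$ be nonempty and compact, of finite dimension $\ell$. Then one of the following holds:*

- (i) *$S\cap\operatorname{aff}K=\emptyset$, and some subfamily of at most $\ell+1$ sets has no common point in $K$;*
- (ii) *$S\cap\operatorname{aff}K$ is a singleton, $\ell\ge1$, and some subfamily of at most $2\ell$ sets has no common point in $K$.*

*In either case at most $\max\{1,2\ell\}$ sets are needed.*

*Proof.* Let $c,c'\in S\cap\operatorname{aff}K$. The affine function $x\mapsto\|x-c\|^2-\|x-c'\|^2$ is constant on $K$, hence on $\operatorname{aff}K$. Evaluating it at $c$ and $c'$ gives $c=c'$.

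If $S\cap\operatorname{aff}K$ is empty, apply Helly's theorem [8] to the compact convex sets $S_i\cap\operatorname{conv}K$. Otherwise, take its only point as the origin and apply Lemma 3.1(i) to the sets $S_i\cap\operatorname{aff}K$. $\square$

A set *positively spans* a space if its nonnegative combinations fill that space. Steinitz's theorem [12], [8] states that a set which positively spans an $n$-dimensional space has a subset of at most $2n$ vectors which does so. We record two standard consequences.

**Lemma 3.2.** *Let $M$ positively span a euclidean space $U$ of dimension $n\ge1$.*

- (i) *If $q$ vectors of $M$ positively span a subspace of dimension $r$, then some set of at most $q+2(n-r)$ vectors of $M$ positively spans $U$.*
- (ii) *Either, for some $r\ge2$, there are $r+1$ vectors of $M$ that positively span an $r$-dimensional subspace, or $M\subset\bigcup_j\mathbb Rf_j$ for some basis $(f_j)$ of $U$.*

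*Proof.* (i) Apply Steinitz's theorem to the projection of $M$ onto the orthogonal complement of the subspace.

(ii) Suppose that the first alternative fails. For $u\in M\setminus\{0\}$, write $-u$ as a combination, with positive coefficients, of $r$ independent vectors of $M$. Together with $u$, these positively span an $r$-dimensional subspace, so $r=1$. Thus $M$ contains a positive multiple of $-u$. Now choose a basis in $M$. A vector of $M$ with $r\ge2$ nonzero coordinates would give the first alternative. $\square$

## 4. Strong Convergence

### 4.1. One Finite-Dimensional Set

**Theorem 4.1.** *Every orbit of EMOPP converges strongly to a point in $S$ under either of the following conditions:*

- (i) *some $S_j$ has dimension $k\in\mathbb N^*$ and the control has order $2k+1$;*
- (ii) *some $S_j$ is boundedly compact and the control has every order.*

*Proof.* In both cases $K=\mathfrak S\cap S_j$ is compact. Suppose that the control is quasi-cyclic on $J\cup\{j\}$. The subsequence provided by Proposition 2.2 is bounded and approaches the boundedly compact set $S_j$. It therefore has a strong cluster point, which lies in $K\cap\bigcap_{i\in J}S_i$.

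In case (i), any $2k$ sets thus have a common point in $K$. Since $\dim K\le k$, Proposition 3.1 rules out $K\cap S=\emptyset$. In case (ii), $K\cap S\neq\emptyset$ by the finite intersection property. $\square$

**Remark 4.1.** In (i), only the index sets containing $j$ are used. Part (ii) contains Theorem 5.2 of [7] and the quasi-cyclic case of Corollary 5.1(iii) of [7].

### 4.2. Solution Sets of Finite Codimension

**Theorem 4.2.** *Suppose that $S$ lies in a closed affine subspace of finite codimension $m$ and has nonempty interior in it. If the control has order $\max\{1,2m-1\}$, every orbit of EMOPP converges strongly to a point in $S$.*

*Proof.* Put $r_{i,n}=a_n-P_{i,n}(a_n)$ and $\mu_{i,n}=\lambda_nw_{i,n}$. Then
$$a_n-a_{n+1}=\sum_{i\in I_n}\mu_{i,n}r_{i,n},\qquad(\forall y\in S_i)\quad\langle r_{i,n}\mid y\rangle\le\langle r_{i,n}\mid a_n\rangle.\tag{4.1}$$
By Proposition 2.1(i) and (iii),
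$$(\forall c\in S)\quad\sum_{n\ge0}\sum_{i\in I_n}\mu_{i,n}\langle r_{i,n}\mid a_n-c\rangle<+\infty,\tag{4.2}$$
and all the terms are nonnegative.

Let $E$ be the direction of the affine subspace and put $V=E^\perp$. Choose $c$ and $\rho>0$ with $c+(B(0,\rho)\cap E)\subset S$. Then (4.1) gives $\rho\|P_Er_{i,n}\|\le\langle r_{i,n}\mid a_n-c\rangle$, whence
$$\sum_{n\ge0}\sum_{i\in I_n}\mu_{i,n}\|P_Er_{i,n}\|<+\infty.\tag{4.3}$$
Thus $(P_Ea_n)$ converges. The orbit is therefore relatively compact, and $\mathfrak S$ is a nonempty compact subset of a translate of $V$. By Proposition 2.2, any $\max\{1,2m-1\}$ sets have a common point in $\mathfrak S$.

Suppose that $\mathfrak S\cap S=\emptyset$. By Proposition 2.1(v), the orbit does not converge, so $\mathfrak S$ is not a singleton. It is connected, since $a_{n+1}-a_n\to0$ (Ostrowski's theorem [4, Lemma 2.6]), and it lies on a sphere. Hence $2\le\dim\mathfrak S\le m$.

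As $m+1\le2m-1$, case (i) of Proposition 3.1 is excluded, and case (ii) requires $\dim\mathfrak S=m$. After a translation, we have $\operatorname{aff}\mathfrak S=V$ and $S\cap V=\{0\}$.

Apply Lemma 3.1(ii) with $C_i=S_i\cap V$ and $K=\mathfrak S$. Let $F$ be a finite set of unit vectors with $L=\mathbb RF$, and put
$$\theta_{i,n}=\langle r_{i,n}\mid a_n\rangle+\|P_Er_{i,n}\|.$$
By (4.2) with $c=0$ and by (4.3), $\sum_n\sum_i\mu_{i,n}\theta_{i,n}<+\infty$. By (4.1) and by (3.1) applied to $P_Vr_{i,n}$, we can write
$$r_{i,n}=tf+e,\qquad t\in\mathbb R,\quad f\in F,\quad\|e\|\le(\kappa+1)\theta_{i,n}.$$

Fix $x\in\mathfrak S$. Choose $\gamma>0$ such that each $f\in F$ satisfies $\langle f\mid x\rangle=0$ or $|\langle f\mid x\rangle|\ge2\gamma$, and suppose that $a_n\in B(x,\gamma)$. In the first case, $|\langle r_{i,n}\mid x\rangle|\le\|e\|\,\|x\|$. In the second, $|\langle f\mid a_n\rangle|\ge\gamma$, so that
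$$\gamma|t|\le\langle r_{i,n}\mid a_n\rangle+\|e\|\,\|a_n\|.$$
In both cases $|\langle r_{i,n}\mid x\rangle|\le\kappa'\theta_{i,n}$, with $\kappa'$ independent of $i$ and $n$. Since $\|a_{n+1}\|\le\|a_n\|$, we obtain
$$a_n\in B(x,\gamma)\quad\Longrightarrow\quad\|a_{n+1}-x\|^2\le\|a_n-x\|^2+\xi_n,$$
where $\xi_n=2\kappa'\sum_{i\in I_n}\mu_{i,n}\theta_{i,n}$ is summable.

Given $\gamma'\in\,]0,\gamma]$, choose $n$ with $\|a_n-x\|^2+\sum_{q\ge n}\xi_q\le\gamma'^2$. By induction, all later iterates lie in $B(x,\gamma')$. Hence $a_n\to x$, a contradiction. $\square$

**Corollary 4.1.** *If $\dim\Xi=N\in\mathbb N^*$ and the control has order $2N-1$, every orbit of EMOPP converges to a point in $S$.*

*Proof.* $S$ has nonempty interior in its affine hull, whose codimension is at most $N$. $\square$

**Remark 4.2.** For $m=0$, Theorem 4.2 is Theorem 5.3(i) of [7]. For $m=1$ in a euclidean space, it follows from Theorem 2.8 of [4]. The convergence of $(P_Ea_n)$ is a known affine form of Raik's theorem [2, Corollary 4.7]. The new cases are $m\ge2$, where chaotic control is insufficient.

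### 4.3. Cones

**Theorem 4.3.** *Suppose that $\Xi$ has finite dimension $N\ge3$ and that the sets $(S_i)_{i\in I}$ are cones. If the control has order $2N-2$, every orbit of EMOPP converges to a point in $S$.*

*Proof.* Suppose that $\mathfrak S\cap S=\emptyset$. By Proposition 2.2, any $2N-2$ sets have a common point in $\mathfrak S$. Proposition 3.1 then gives $\operatorname{aff}\mathfrak S=\Xi$ and $S=\{0\}$.

Let $\Gamma$ be the closure of the union of the polar cones of the sets $S_i$. It positively spans $\Xi$ and has the following two properties.

- (A) For any $2N-2$ vectors $u$ of $\Gamma$, the inequalities $\langle u\mid x\rangle\le0$ have a common solution $x\in\mathfrak S$. In particular, these vectors do not positively span $\Xi$.
- (B) For every $x\in\mathfrak S$, there are unit vectors $u\in\Gamma$ for which $\langle u\mid x\rangle$ is positive and arbitrarily small.

Property (A) follows by approximating the vectors and using the compactness of $\mathfrak S$. For (B), note that if $x\notin S_i$, the unit vector $u$ along $x-P_i(x)$ lies in $\Gamma$ and satisfies $\langle u\mid x\rangle=d(x,S_i)$. If (B) failed at $x$, there would be $\gamma>0$ such that every set within distance $2\gamma$ of $x$ contains $x$. For large $n$ with $a_n\in B(x,\gamma)$, Proposition 2.1(ii) and (iv) would give $\|a_{n+1}-x\|\le\|a_n-x\|$. Then $a_n\to x$, contrary to Proposition 2.1(v).

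Call three vectors of $\Gamma$ a *triangle* if they positively span a plane. No two vectors of a triangle are collinear. By (B), $\Gamma$ is not contained in finitely many lines, so the first alternative of Lemma 3.2(ii) holds. Lemma 3.2(i) and (A) force $r=2$. Hence a triangle exists.

*Step 1: The vectors outside the plane of a triangle.* Let $T$ be a triangle and $W$ its plane. No $2(N-2)-1$ vectors of $P_{W^\perp}(\Gamma)$ positively span $W^\perp$, since their preimages together with $T$ would violate (A). By Lemma 3.2, $P_{W^\perp}(\Gamma)\subset\bigcup_j\mathbb Rf_j$ for a basis $f_1,\dots,f_{N-2}$ of $W^\perp$. The sets
$$B_j^\pm=\{w\in W\mid\pm f_j+w\in\Gamma\}$$
are nonempty, because $\Gamma$ positively spans $\Xi$.

Apply (A) to $T$, to one vector of $\Gamma$ projecting onto $-f_j$, and to one projecting onto each $\pm f_l$, $l\ne j$. This gives $x\in\mathfrak S\cap W^\perp$ with $\langle f_l\mid x\rangle=0$ for $l\neq j$. Since $x\ne0$, we have $\langle f_j\mid x\rangle>0$. The vectors $u\in\Gamma$ with $\langle u\mid x\rangle>0$ are exactly the positive multiples of $f_j+w$, $w\in B_j^+$. By (B), $B_j^+$ is unbounded. Likewise, $B_j^-$ is unbounded.

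Next,
$$B_j^++B_j^-\subset-\mathbb R_+T.\tag{4.4}$$
Otherwise, for some $w\in B_j^+$ and $w'\in B_j^-$, the vector $-(w+w')$ is a combination of two vectors of $T$ with positive coefficients. These two vectors, together with $f_j+w$ and $-f_j+w'$, positively span $W+\mathbb Rf_j$. By Lemma 3.2(i), $4+2(N-3)$ vectors then positively span $\Xi$, contrary to (A).

Fix $w_0\in B_j^-$. By (4.4), there are $g_j\in T$ and $t_l\to+\infty$ with $-w_0-t_lg_j\in B_j^+$. For any $w'\in B_j^-$ and large $l$, the vector $w'-w_0-t_lg_j$ lies in $-\mathbb R_+T$ and has direction close to that of $-g_j$. Hence $w'-w_0\in\mathbb Rg_j$. By symmetry, $B_j^+$ also lies on a line, which must be $-w_0+\mathbb Rg_j$.

Put $z_j=f_j-w_0$ and $A_j^\pm=\{t\in\mathbb R\mid\pm z_j-tg_j\in\Gamma\}$. We have shown that every vector of $\Gamma\setminus W$ is a positive multiple of some $\pm z_j-tg_j$ with $t\in A_j^\pm$. By (4.4),
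$$A_j^++A_j^-\subset\mathbb R_+,\quad\text{and the sets }A_j^\pm\text{ are closed, bounded below, and unbounded above.}\tag{4.5}$$

*Step 2: A common axis.* Put $g=g_1$ and $z=z_1$. For large $t\in A_1^+$ and $t'\in A_1^-$, the set $\{g,\,z-tg,\,-z-t'g\}$ is a triangle with plane $W'=\operatorname{span}\{g,z\}$. Choose two such triangles that share only the direction of $g$, and apply Step 1 to both, using the same basis of $W'^\perp$.

The resulting sets $B_j^+$ are the same for the two triangles, and each is unbounded in just one direction, that of $-g_j$. Therefore all the new vectors $g_j$ equal $g$. Adjoin $z$ to the new vectors $z_j$ and renumber. We obtain a basis $g,z_1,\dots,z_{N-1}$ of $\Xi$ such that
$$\Gamma\subset\mathbb Rg\cup\bigcup_{j,\pm}\{s(\pm z_j-tg)\mid s>0,\ t\in A_j^\pm\},\tag{4.6}$$
where the sets $A_j^\pm=\{t\mid\pm z_j-tg\in\Gamma\}$ satisfy (4.5).

*Step 3: The contradiction.* Put $t_j^\pm=\min A_j^\pm$ and $\tau=\inf(A_1^+\setminus\{t_1^+\})$. Take $t\in A_1^+\setminus\{t_1^+\}$. Apply (A) to the $2N-2$ vectors $\pm z_j-t_j^\pm g$, with $t_1^+$ replaced by $t$. Since $t+t_1^->0$, adding the two inequalities for $j=1$ shows that the solution satisfies $\langle g\mid x\rangle\ge0$.

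Let $t$ tend to $\tau$. By compactness, some $x\in\mathfrak S$ satisfies $\langle g\mid x\rangle\ge0$, $\langle z_1-\tau g\mid x\rangle\le0$, and the other $2N-3$ inequalities. If $\langle g\mid x\rangle=0$, these force $x=0\in S$. Hence $\langle g\mid x\rangle>0$. By (4.6), every $u\in\Gamma$ with $\langle u\mid x\rangle>0$ is then a positive multiple of $g$ or of $z_1-t_1^+g$. This contradicts (B). $\square$

## 5. Counterexamples

### 5.1. The Order

Let $n\ge2$, let $e_0,\dots,e_{n-1}$ be orthonormal in $\Xi$, and let $G$ be their span. For $1\le j\le n-1$, choose a countable dense subset of the unit circle of $\Pi_j=\operatorname{span}\{e_0,e_j\}$. Let $D$ be the union of these subsets, and put
$$H_u=\{x\in\Xi\mid\langle u\mid x\rangle\le0\}.$$
Then $\bigcap_{u\in D}H_u=G^\perp$, and the projectors onto these half-spaces leave $G$ invariant.

**Lemma 5.1.** *Let $x,y\in G$ have the same norm and let $\gamma>0$. Some finite product of projectors onto the sets $(H_u)_{u\in D}$ maps $x$ into $B(y,\gamma)$.*

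*Proof.* Rotations in the planes $\Pi_j$ can annihilate the coordinates $1,\dots,n-1$ in turn. They therefore generate a group that acts transitively on the spheres of $G$ centered at $0$. Since projectors are nonexpansive, it suffices to treat the case where $y$ is obtained from $x$ by one such rotation, of angle $\vartheta>0$, and $P_{\Pi_j}x\ne0$.

Take $p$ so large that $\vartheta/p<\pi/2$. Let $v$ be the current component in $\Pi_j$ and let $v'$ be its rotation through $\vartheta/p$. Choose a unit vector $u\in\Pi_j$ with $u\perp v'$ and $\langle u\mid v\rangle>0$. Projection onto $H_u$ replaces $v$ by $\cos(\vartheta/p)v'$ and preserves the orthogonal component. Repeat this $p$ times, and note that $\cos^p(\vartheta/p)\to1$. By continuity, the finitely many normals used can be replaced by nearby elements of $D$. $\square$

**Theorem 5.1.** *In each of the following cases there are countably many closed convex cones and a control of order $h$ for which an orbit of (1.2) does not converge, even weakly:*

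- (i) *$2\le m\le\dim\Xi$, $h=\max\{2,2m-3\}$, the sets are half-spaces, and $S$ is a closed subspace of codimension $m$;*
- (ii) *$k\ge1$, $\dim\Xi\ge k+2$, $h=2k$, one set is a $k$-dimensional subspace, and the others are half-spaces.*

*Proof.* Each $H_u$, $u\in D$, excludes at most one of the $2n-2$ points $\pm e_1,\dots,\pm e_{n-1}$.

In case (i), take $n=m$ and the family $(H_u)_{u\in D}$. Any $2m-3$ sets contain one of these points. When $m=2$, any two sets share a unit vector of $G$, as any two closed half-planes through $0$ do.

In case (ii), take $n=k+2$ and add the set $S_*=\operatorname{span}\{e_1,\dots,e_k\}$. Any $2k$ half-spaces share one of the $2k+2$ points above. Moreover, $S_*$ and any $2k-1$ half-spaces share one of $\pm e_1,\dots,\pm e_k$.

In both cases, any $h$ sets thus have a common unit vector in $G$. Let $(J_l)_{l\ge0}$ list every $h$-element index set infinitely often, and let $y_l$ be such a vector for $J_l$. Start at $a_0=e_0$. At stage $l$, with current point $x$, use Lemma 5.1 to enter $B(\|x\|y_l,2^{-l-2})$. Then project successively onto the sets indexed by $J_l$. They all contain the center of this ball, so the iterates stay in it.

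The norm drops by at most $2^{-l-2}$ during stage $l$. Hence the orbit lies in $G$ and has norm at least $1/2$. Each $J_l$ is selected in $h$ consecutive iterations infinitely often, so the control has order $h$. A weak limit would be a strong limit, and it would lie in $S\cap G=\{0\}$ by Proposition 2.1(v). This is impossible. $\square$

**Remark 5.1.** Turning a vector at little cost by many small projections is the mechanism of [6] and [7, Example 4.1]; see also [11]. What matters here is the arrangement of the planes around a common axis, which keeps large subfamilies intersecting away from $0$.

Theorem 5.1(ii) shows that the order in Theorem 4.1(i) is optimal when $\dim\Xi\ge k+2$. Combining Theorem 5.1(i) with Corollary 4.1 and Theorem 4.3 gives the following.

**Corollary 5.1.** *Let $h(N)$ be the least order that guarantees convergence of EMOPP to a solution for all consistent problems in $\mathbb R^N$. Then $h(1)=1$, $h(2)=3$, and $2N-2\le h(N)\le2N-1$ for $N\ge3$. For families of cones and $N\ge2$, the least such order is exactly $\max\{3,2N-2\}$.*

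**Corollary 5.2.** *For every $N\in\mathbb N^*$ there is a sequence $(i(n))_{n\ge0}$ in $\mathbb N$ with the following properties:*

- (i) *for every family $(S_i)_{i\in\mathbb N}$ of closed convex subsets of $\mathbb R^N$ with $S\ne\emptyset$, every orbit of EMOPP with $I_n=\{i(n)\}$ converges to a point in $S$;*
- (ii) *for some family of half-spaces of $\mathbb R^{N+1}$ with intersection $\{0\}$, an orbit of (1.2) diverges.*

*Proof.* Take the control of Theorem 5.1(i) with $m=\dim\Xi=N+1$, and identify its index set with $\mathbb N$. It has order $2(N+1)-3=2N-1$, so Corollary 4.1 applies in $\mathbb R^N$. $\square$

**Remark 5.2.** Proposition 3.1 alone yields convergence in $\mathbb R^N$ under order $2N$, which is one too many for this proof. Lemma 3.1(ii) is what separates consecutive dimensions.

### 5.2. The Series

The second ingredient of Definition 1.2 cannot be weakened either. The proof adapts Example 4.1 of [7].

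**Proposition 5.1.** *Let $N\ge2$, and partition $\mathbb N$ into consecutive cycles of lengths $(M_l)_{l\ge0}$. Consider the controls that select each index in all but finitely many cycles. These controls all guarantee convergence of EMOPP to a solution, for every consistent countable problem in $\mathbb R^N$, if and only if $\sum_l1/M_l=+\infty$.*

*Proof.* If the series diverges, such controls have every order and Corollary 4.1 applies.

Suppose that it converges. Then $p_l=\lfloor\log_2M_l\rfloor\to+\infty$. In a plane, take the rays whose angles are dyadic multiples of $2\pi$, and start at the unit vector of angle $0$. If $p_l\ge3$, let cycle $l$ begin with the projections onto the rays of angles $2\pi j/2^{p_l}$, $1\le j\le2^{p_l}$. At all other iterations, select the ray of angle $0$.

Each ray is selected in every sufficiently late cycle. A cycle with $p_l\ge3$ multiplies the norm by $\cos(2\pi/2^{p_l})^{2^{p_l}}\ge\exp(-\kappa/M_l)$, where $\kappa$ is an absolute constant. The other cycles leave the point fixed. The orbit therefore stays bounded away from $S=\{0\}$. $\square$
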